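# Auxiliary variables in small-coefficient formulations of the Undirected Rural Postman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ghiani and Laporte removed the vertex variables from the classical formulation of the Undirected Rural Postman Problem, at the price of exponentially many constraints at each vertex of large degree. We determine what it takes to avoid this price on a family of planar graphs with $q+1$ vertices of degree $\Theta(d)$. Let $d$ be large, $w=\lfloor d^{1/800}\rfloor$ and $4\le q\le w$. Consider formulations in their binary edge variables with at most $2^w$ inequalities, each of which either has integer edge coefficients in $[-w,w]$ or involves at most $w$ edge variables. If such a formulation gives the optimal value for all costs with a prescribed minimum spanning tree, then it needs $\Omega(q\log d)$ bits of auxiliary variables. The classical vertex variables attain this bound. The proof rests on a Littlewood–Offord inequality for binary points at which many independent constraints are nearly tight.

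**Key words.** Undirected Rural Postman Problem – cocircuit inequalities – auxiliary variables – relaxation complexity – lower bounds

## 1. Introduction

This article establishes a limit on the size of integer formulations of the *Undirected Rural Postman Problem* (RPP). The data are a connected graph $G=(V,E)$, non-negative edge costs and a set $R\subseteq E$ of required edges. One seeks a cheapest family of additional traversals that turns $R$ into a closed walk.

Christofides, Campos, Corberán and Mota (1981) impose even degrees with one integer variable and one equation per vertex. Corberán and Sanchis (1994) use congruences instead. Ghiani and Laporte (2000) showed that only the edges of a minimum spanning tree linking the components of $R$ need to be added twice. This allowed them to make all edge variables binary and to replace the vertex variables by cocircuit inequalities. Reinelt and Theis (2006) studied the resulting polytope, and Corberán, Plana, Sanchis and Segura (2024) gave a further binary formulation.

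A vertex of degree $d$ carries $2^{d-1}$ cocircuit inequalities. Could a much smaller system do the same work with a few auxiliary variables shared by all vertices? The known results leave this open.

- Without auxiliary variables, exponentially many inequalities are needed for parity (Jeroslow, 1975) and for $T$-joins (Kaibel and Weltge, 2015). Projection extends this to a few continuous variables, but not to integer ones.
- The bounds of Hildebrand, Weismantel and Zenklusen (2017) and of Cevallos, Weltge and Zenklusen (2018) count all integer variables. They give no information once every edge variable is binary.
- Kane's (2014) bound on average sensitivity implies that a system of $m$ inequalities needs $\frac12\log_2(d/\log m)-O(1)$ auxiliary bits for one parity condition on $d$ variables. This holds for arbitrary coefficients, but it does not add up over several vertices.

We show that, when the edge coefficients are small or sparse, sharing saves at most a constant factor on a family of planar graphs. Within the range of parameters given in the abstract, these graphs need $\Theta(q\log d)$ auxiliary binary variables, or $\Theta(q)$ integer variables of polynomial range. It is therefore optimal in order to use vertex variables where the degree is large and cocircuit inequalities elsewhere. The bound allows any further dominance relation that depends on the costs only through the spanning tree. To our knowledge, no superlogarithmic bound on the number of auxiliary integer variables was known in this setting.

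Sect. 2 defines the formulations considered, and Sect. 3 presents the instances. The Littlewood–Offord inequality is proved in Sect. 4 and applied to parity conditions in Sect. 5. The lower bounds follow in Sect. 6, and Sect. 7 concludes.

## 2. Formulations

As in Ghiani and Laporte (2000), every vertex is incident with a required edge. Let $T\subseteq E$ be a spanning tree of the graph obtained by shrinking each component of $R$. A non-negative cost vector $c$ is *admissible* if $T$ is a minimum spanning tree of that graph for $c$. Replace each edge of $T$ by two parallel *twins* of the same cost, and call the new edge set $\overline E$.

For $S\subset V$, let $\delta(S)\subseteq\overline E$ be the cut defined by $S$, and write $x(F)=\sum_{e\in F}x_e$. The cocircuit inequalities (Barahona and Grötschel, 1986) and the connectivity inequalities are

$$x(\delta(S)\setminus F)\ge x(F)-|F|+1\qquad(F\subseteq\delta(S),\ |F|+|\delta(S)\cap R|\text{ odd}),\tag{1}$$

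$$x(\delta(S))\ge2\qquad(\emptyset\ne S\ne V,\ S\text{ a union of components of }R).\tag{2}$$

Ghiani and Laporte minimize $cx$ over the vectors $x\in\{0,1\}^{\overline E}$ that satisfy (2) and the inequalities (1) with $|S|=1$. We call these vectors *tours*. For binary $x$, the inequalities (1) at a vertex $v$ are equivalent to the constraint of Christofides *et al.*,

$$x(\delta(v))+|\delta(v)\cap R|=2z_v,\qquad z_v\text{ integer}.\tag{3}$$

**Definition.** A *formulation* for $(G,R,T)$ is a system

$$Ax+Bz\le b,\qquad x\in\{0,1\}^{\overline E},\qquad z\in Z,\tag{4}$$

such that, for every admissible $c$, the minimum of $cx$ over (4) is the least cost of a tour. The *domain* $Z$ of the auxiliary variables is an arbitrary subset of some $\mathbb R^k$. We write $X$ for the set of vectors $x$ occurring in solutions of (4). The formulation is *exact* if $X$ is the set of tours.

A formulation that is not exact may omit tours, and may admit vectors that are not tours.

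We call (2) and the inequalities (1) with $|F|\le1$ the *basic inequalities*. These are the connectivity, $R$-odd and $R$-even inequalities on which the algorithm of Ghiani and Laporte relies. They will be allowed free of charge.

**Definition.** A formulation is *$w$-simple* if, apart from basic inequalities, it has at most $2^w$ inequalities, and in each of these either

a) all coefficients of $x$ are integers in $[-w,w]$, or

b) at most $w$ coefficients of $x$ are non-zero.

The entries of $B$ and $b$ are unrestricted. Constraints (1)–(3) are of type a). Type b) covers the usual big-$M$ links between an edge variable and auxiliary variables.

## 3. A family of planar instances

Let $q,d\ge4$ and $N=qd$. The graph $G_{q,d}$ contains a required cycle through *hubs* $v_0,\dots,v_q$. For each $i\in\{1,\dots,q\}$ it also contains $d$ *cells* $(i,j)$. A cell has six vertices of its own, forming two required triangles $aa'a''$ and $bb'b''$, and six non-required edges:

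- the *working edges* $v_{i-1}a$, $ab$, $bv_{i-1}$ and $bv_i$;
- the edges $v_{i-1}a'$ and $v_{i-1}b'$, which belong to $T$.

This graph is series-parallel, hence planar. It has $6N+q+1$ vertices, all of even degree in $R$.

**Proposition 1.** *$G_{q,d}$ has an exact formulation with $O(qd)$ inequalities, edge coefficients in $\{0,\pm1\}$, and $q$ auxiliary integer variables, each taking at most $4d$ values.*

*Proof.* Use (1) at every vertex that is not a hub; these have degree at most 5 in $\overline E$. Use (3) at $v_1,\dots,v_q$, which have degree at most $7d+2$. The parity at $v_0$ is then implied. For each cell, use (2) for its two triangles and for their union. These inequalities imply all of (2), since one may assume that $S$ avoids the hubs, and then $\delta(S)$ contains the cut of the part of $S$ lying in any one cell. □

We regard $\xi\in\{0,1\}^N$ as $q$ *blocks* of $d$ coordinates $\xi_{ij}$, and call $\xi$ *even* if every block has an even sum. Define $x(\xi)$ by setting, in cell $(i,j)$,

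$$x_{v_{i-1}a}=x_{ab}=1,\qquad x_{bv_i}=\xi_{ij},\qquad x_{bv_{i-1}}=1-\xi_{ij},$$

and setting all other variables to 0.

In each cell the chosen edges lead from a hub through both triangles to a hub, so $x(\xi)$ satisfies (2). Only hubs can have the wrong parity. The degree of $v_i$ is congruent modulo 2 to the total of blocks $i$ and $i+1$, a missing block counting as 0. Hence $x(\xi)$ is a tour if and only if $\xi$ is even.

**Proposition 2.** *In every formulation for $G_{q,d}$, we have $x(\xi)\in X$ if and only if $\xi$ is even.*

*Proof.* Fix $\xi$. Give cost 10 to the edges of $T$, cost 11 to the working edges used by $x(\xi)$, cost 12 to the other working edges, and cost $34N$ to the required edges. This vector $c$ is admissible, as is every vector of $\mathbb R^E$ close to it. We have $cx(\xi)=33N$.

Every tour $x\ne x(\xi)$ costs more than $33N$. This is clear if $x$ uses a required edge. Otherwise, consider one cell.

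- If $x_{ab}=0$, then (2) for the two triangles forces four edges of the cell, which cost at least 40.
- If $x_{ab}=1$, then parity at $a$ and $b$ forces $v_{i-1}a$ and exactly one of $bv_{i-1},bv_i$. The cell costs at least 33, with equality only if $x$ agrees with $x(\xi)$ on it.

If $\xi$ is not even, $x(\xi)$ is thus cheaper than every tour, and cannot belong to $X$.

If $\xi$ is even, $x(\xi)$ is an optimal tour for all $c'$ in a neighbourhood of $c$. For each such $c'$, some $x\in X$ has $c'x=c'x(\xi)$. Finitely many hyperplanes cannot cover an open set, so one $x\in X$ satisfies this equation for all $c'\in\mathbb R^E$. This $x$ agrees with $x(\xi)$ outside the twins, and it sums to 0 on each pair of twins. Hence $x=x(\xi)$. □

## 4. Points at which many constraints are nearly tight

In this section and the next, $t$ is an integer larger than a suitable absolute constant. All implied constants are absolute.

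Let $u_1,\dots,u_m\in\mathbb R^N$ and $b_1,\dots,b_m\in\mathbb R$, with $m\le2^t$ and $\|u_i\|_\infty\le N^{-1/2}$. Thus $\|u_i\|_2\le1$. Fix $r$ with $2\le r\le t$. Let $\mathcal I$ be the family of $r$-subsets $I\subseteq\{1,\dots,m\}$ whose vectors $u_i$ span a parallelepiped of $r$-dimensional volume at least $t^{-17r}$. Define

$$\Delta_I(y)=\max\Big\{\max_{1\le i\le m}(u_iy-b_i),\ \max_{i\in I}(b_i-u_iy)\Big\},\qquad\Delta(y)=\min_{I\in\mathcal I}\Delta_I(y).$$

We may assume $\mathcal I\neq\emptyset$, and then $\Delta\ge0$. A small value of $\Delta(y)$ means that $y$ is nearly feasible and that $r$ well separated constraints are nearly tight at $y$.

We show that this has probability $t^{-\Omega(r)}$, although $\mathcal I$ may have about $2^{tr}$ members. For a single nearly tight constraint, such estimates are due to Nazarov (2003) in Gaussian space and to O'Donnell, Servedio and Tan (2022) on the cube. Like Nazarov, we move boundary points outwards along normal vectors.

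**Proposition 3.** *If $g$ is a standard Gaussian vector in $\mathbb R^N$, then $\Pr[\Delta(g)\le t^{-120}]\le t^{-8r}$.*

*Proof.* Put $\varepsilon=t^{-120}$. Let $\Gamma$ be an $N\times(r+1)$ matrix of independent standard Gaussians. Let $\omega$ be uniform on the unit sphere of $\mathbb R^{r+1}$ and independent of $\Gamma$. Then $\Gamma\omega$ is distributed as $g$. Put $h_i=\Gamma^\top u_i$.

Let $\Omega(\Gamma)$ be the set of unit vectors $\omega$ for which some $I\in\mathcal I$ satisfies

$$\Delta_I(\Gamma\omega)\le\varepsilon\quad\text{and}\quad\operatorname{vol}(h_i:i\in I)\ge(2t^{18})^{-r}.\tag{5}$$

*Reduction to $\Omega(\Gamma)$.* Condition on $\omega$ and $\Gamma\omega$, suppose that $\Delta(\Gamma\omega)\le\varepsilon$, and take the first $I$ attaining the minimum. The restriction of $\Gamma$ to $\omega^\perp$ is still standard Gaussian. The projections on $\omega^\perp$ of the $h_i$, $i\in I$, therefore span a volume distributed as $\operatorname{vol}(u_i:i\in I)\,|\det\Gamma'|$, where $\Gamma'$ is an $r\times r$ standard Gaussian matrix.

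Each row of $\Gamma'$ lies within distance $1/(2t)$ of the span of the preceding rows with probability at most $1/(2t)$. Hence $|\det\Gamma'|\ge(2t)^{-r}$ with probability at least $1/2$. Projection does not increase volume, so

$$\Pr[\Delta(g)\le\varepsilon]\le2\Pr[\omega\in\Omega(\Gamma)].\tag{6}$$

The entries of each $h_i$ are centred Gaussians of variance at most 1. Thus $\|h_i\|_2\le t^2$ for all $i$, except with probability at most $2m(r+1)e^{-t^4/(2r+2)}\le e^{-t^2}$. Fix a matrix $\Gamma$ for which these norm bounds hold.

*Packing.* For $\omega\in\Omega(\Gamma)$, choose $I$ as in (5) and let

$$P_\omega=\Big\{\omega+\sum_{i\in I}\theta_ih_i:\ 0\le\theta_i\le t^{-3}\Big\}.$$

This parallelepiped lies within distance 1 of $\omega$, and its $r$-dimensional volume is at least $(2t^{21})^{-r}$.

If also $\omega'\in\Omega(\Gamma)$, then for $i\in I$ we have $h_i\omega\ge b_i-\varepsilon$ and $h_i\omega'\le b_i+\varepsilon$. Every $y\in P_\omega$ therefore satisfies

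$$(y-\omega)\cdot(\omega'-\omega)\le2\varepsilon t^{-2}\le\varepsilon/2.$$

Combining this with the symmetric inequality for $y'\in P_{\omega'}$ gives

$$(y-y')\cdot(\omega-\omega')\ge\|\omega-\omega'\|_2^2-\varepsilon.$$

So if $\|\omega-\omega'\|_2\ge2\sqrt\varepsilon$, then $P_\omega$ and $P_{\omega'}$ are at distance at least $\frac32\sqrt\varepsilon$.

Take a maximal subset of $\Omega(\Gamma)$ with mutual distances at least $2\sqrt\varepsilon$. Thicken each of its parallelepipeds by $\sqrt\varepsilon/2$ on both sides. The resulting bodies are disjoint and lie in $[-3,3]^{r+1}$. The subset thus has at most $6^{r+1}(2t^{21})^r\varepsilon^{-1/2}$ points.

The caps of Euclidean radius $2\sqrt\varepsilon$ about these points cover $\Omega(\Gamma)$. Each has angular radius at most $4\sqrt\varepsilon$. Since $\int_0^\pi\sin^{r-1}\theta\,d\theta\ge\pi/r$, each has normalized measure at most $(4\sqrt\varepsilon)^r$. As $(r-1)/2\ge r/4$, the measure of $\Omega(\Gamma)$ is at most

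$$6\,(48t^{21})^r\varepsilon^{(r-1)/2}\le6\,(48t^{-9})^r.$$

By (6), the required probability is at most $12(48t^{-9})^r+2e^{-t^2}\le t^{-8r}$. □

We pass to the cube by Lindeberg's replacement method with a smoothed maximum, as in Chatterjee (2005); see Harsha, Klivans and Meka (2012) for polytopes. The probabilities here are far smaller than the usual additive errors, so we keep the error multiplicative.

**Proposition 4.** *If $N\ge t^{750}$ and $\eta$ is uniform in $\{-1,1\}^N$, then $\Pr[\Delta(\eta)\le t^{-123}]\le t^{-7r}$.*

*Proof.* Put $\beta=t^{125}$ and

$$\Phi_I(y)=\ln\Big(\sum_{i=1}^me^{\beta(u_iy-b_i)}+\sum_{i\in I}e^{\beta(b_i-u_iy)}\Big),\qquad\Phi=-\ln\sum_{I\in\mathcal I}e^{-\Phi_I},\qquad f=e^{-\Phi/t^2}.$$

Both $\ln(2m)$ and $\ln|\mathcal I|$ are at most $t^2$. Hence $|\Phi-\beta\Delta|\le t^2$, that is,

$$e^{-1-t^{123}\Delta}\le f\le e^{1-t^{123}\Delta}.\tag{7}$$

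By Proposition 3, $\mathbb Ef(g)\le e\,(t^{-8r}+e^{-t^3})=O(t^{-8r})$.

Let $\gamma=\beta N^{-1/2}\le1$, and let primes denote derivatives in one coordinate. If $\psi=\ln\sum_je^{\psi_j}$, then

$$\psi'=\langle\psi_j'\rangle,\qquad\psi''=\langle\psi_j''\rangle+\operatorname{Var}(\psi_j'),$$

$$\psi'''=\langle\psi_j'''\rangle+3\operatorname{Cov}(\psi_j',\psi_j'')+\langle(\psi_j'-\psi')^3\rangle,$$

where the averages have weights proportional to $e^{\psi_j}$. The exponents in $\Phi_I$ are affine with slope at most $\gamma$ in absolute value. Two applications of these formulas give $|\Phi'|\le\gamma$, $\Phi''=O(\gamma^2)$ and $\Phi'''=O(\gamma^3)$.

Fix all coordinates but one, and let $\varphi(s)$ be $f$ as a function of that coordinate. Then

$$e^{-|s|}\varphi(0)\le\varphi(s)\le e^{|s|}\varphi(0),\qquad|\varphi'''(s)|=O(\gamma^3)\varphi(s).$$

Whether $s$ is a random sign or a standard Gaussian, Taylor's formula gives

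$$\mathbb E\varphi(s)=\varphi(0)+\tfrac12\varphi''(0)+O(\gamma^3)\varphi(0).$$

In the Gaussian case we also have $\mathbb E\varphi(s)=\Omega(\varphi(0))$. The expectation for a sign is therefore at most $1+O(\gamma^3)$ times the expectation for a Gaussian.

Replace the coordinates one at a time. Since $N\gamma^3=t^{375}N^{-1/2}\le1$, we obtain $\mathbb Ef(\eta)=O(\mathbb Ef(g))=O(t^{-8r})$. By (7), $f\ge e^{-2}$ wherever $\Delta\le t^{-123}$. Markov's inequality completes the proof. □

## 5. Systems that imply parity conditions

For a binary vector $\xi$ divided into $q$ blocks, let $\sigma(\xi)\in(\mathbb Z/2)^q$ be the vector of block parities. We write $H$ for entropy with natural logarithms and $d_{TV}$ for total variation distance. Pinsker's inequality states that the relative entropy of two laws is at least $2d_{TV}^2$ (Cover and Thomas, 2006).

We first show that $q/2$ linear forms with small coefficients cannot determine $q$ parities.

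**Proposition 5.** *Let $q\le t$, and let $J$ consist of $q$ blocks of $t^{10}$ coordinates. Let $M$ be an integer matrix with at most $q/2$ rows, columns indexed by $J$, and entries in $[-t,t]$. There is a permutation $\pi$ of $\{0,1\}^J$ such that*

$$M\pi(\xi)=M\xi\quad\text{and}\quad\sigma(\pi(\xi))\ne\sigma(\xi)\tag{8}$$

*for all but a fraction $2/t$ of the vectors $\xi$.*

*Proof.* Let $\xi$ be uniform, and put $\Lambda=(M\xi,\sigma(\xi))$. Write $\Lambda=\sum_j\xi_j\lambda_j$, where $\lambda_j$ consists of column $j$ of $M$ and the unit vector of the block of $j$. The $\xi_j$ are independent, so their mutual informations with $\Lambda$ satisfy

$$\sum_{j\in J}I(\xi_j;\Lambda)\le H(\Lambda)\le\tfrac q2\ln(t^{12}+1)+q\ln2\le t^2.$$

Each block $i$ therefore contains a coordinate $j_i$ with $I(\xi_{j_i};\Lambda)\le t^{-8}$.

Let $P$ be the law of $\Lambda$, and let $P_0,P_1$ be its laws given $\xi_{j_i}=0$ and $\xi_{j_i}=1$. By Pinsker's inequality, $d_{TV}(P_0,P)=d_{TV}(P_1,P)\le t^{-4}$. As $P_1$ is the translate of $P_0$ by $\lambda_{j_i}$, translation by $\pm\lambda_{j_i}$ moves $P$ by at most $2t^{-4}$.

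We now use the pigeonhole argument of Siegel's lemma. There are $(t^2+1)^q$ combinations of the columns $j_1,\dots,j_q$ of $M$ with coefficients in $\{0,\dots,t^2\}$. They take at most $(t^4+1)^{q/2}<(t^2+1)^q$ values. These columns thus satisfy a non-zero integer relation with coefficients $|\alpha_i|\le t^2$. After division by their greatest common divisor, some $\alpha_i$ is odd. Hence

$$\sum_i\alpha_i\lambda_{j_i}=(0,\tau),\qquad\tau\ne0.$$

Since $\sum_i|\alpha_i|\le t^3$, translation by $(0,\tau)$ moves $P$ by at most $2/t$. For every $\lambda$, map as many points as possible of $\Lambda^{-1}(\lambda)$ injectively into $\Lambda^{-1}(\lambda+(0,\tau))$. This defines an injection on all but a fraction $2/t$ of the cube. Extend it to a permutation. □

**Proposition 6.** *Let $4\le q\le t$, $d\ge t^{750}$ and $N=qd$. Consider at most $2^t$ linear inequalities in $q$ blocks of $d$ variables. Suppose that each has either integer coefficients in $[-t,t]$ or at most $t$ non-zero coefficients, the right-hand sides being arbitrary. If all binary solutions have the same block parities, then there are at most $t^{-2q}2^N$ of them.*

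*Proof.* Call the inequalities of the first kind *integer rows* and the others *sparse rows*. Round down the right-hand sides of the integer rows. Let $K$ be the set of binary solutions, and suppose that $|K|>t^{-2q}2^N$.

*Step 1 (Nearly tight rows).* An integer row is *nearly tight* at $\xi\in K$ if its slack is at most $t^{12}$. Put $r=\lfloor q/2\rfloor$, so that $r\ge2$ and $r\ge2q/5$. For each $\xi\in K$, select nearly tight rows one by one, each at Euclidean distance at least $t^{-16}\sqrt N$ from the span of those already selected. Stop when $r$ rows are selected or no further row qualifies.

Substitute $\eta=2\xi-\mathbf 1$ in the integer rows, and scale each coefficient vector $a_i$ to $u_i=a_i/(t\sqrt N)$. If $r$ rows are selected at $\xi$, they form a member of $\mathcal I$, and $\Delta(\eta)\le2t^{11}N^{-1/2}\le t^{-123}$. By Proposition 4, this happens for at most $t^{-7r}2^N\le|K|/2$ points.

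Classify the other points of $K$ by their selected rows and the slacks of these rows. There are at most $(2^t(t^{12}+1))^r\le e^{t^2/2}$ classes. One class $Y$ therefore has

$$|Y|\ge e^{-t^2}2^N.\tag{9}$$

Let $M$ be the matrix of its selected rows, of which there are fewer than $q/2$. Then:

1) $M\xi$ is constant on $Y$;
2) every row that is nearly tight at a point of $Y$ is the sum of a vector in the row space of $M$ and a vector $\rho$ with $\|\rho\|_1\le\sqrt N\|\rho\|_2\le t^{-16}N\le t^{-15}d$.

*Step 2 (A random change of parity).* Choose uniformly a sequence of disjoint sets $J_1,\dots,J_{t^4}$, each containing $t^{10}$ coordinates from every block. Independently, choose $\ell$ uniformly in $\{1,\dots,t^4\}$ and $\xi$ uniformly in $Y$. Put

$$J=J_\ell,\qquad J'=J_1\cup\dots\cup J_{\ell-1}.$$

Let $\pi$ be the permutation given by Proposition 5 for the columns $J$ of $M$, chosen as a function of $J$ alone. Obtain $\hat\xi$ from $\xi$ by applying $\pi$ to the coordinates in $J$.

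For a fixed sequence of sets, (9) and the chain rule give

$$\sum_{\ell=1}^{t^4}\Big(|J_\ell|\ln2-H\big(\xi_{J_\ell}\mid\xi_j,\ j\notin J_1\cup\dots\cup J_\ell\big)\Big)\le t^2.\tag{10}$$

For fixed sets and fixed $\ell$, let $\mu$ be the law of the restriction of $\xi$ to the complement of $J'$. Let $\tilde\mu$ be obtained from $\mu$ by replacing the coordinates in $J$ with independent uniform bits. Term $\ell$ of (10) is the relative entropy of $\mu$ with respect to $\tilde\mu$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,d_{TV}(\mu,\tilde\mu)\le1/t.$$

This has two consequences. First, by (8), except with probability $3/t$,

$$M\hat\xi=M\xi\quad\text{and}\quad\sigma(\hat\xi)\ne\sigma(\xi).\tag{11}$$

Second, $\tilde\mu$ is invariant under $\pi$. The law of $\hat\xi$ outside $J'$ is thus within $2d_{TV}(\mu,\tilde\mu)$ of $\mu$. So, except with probability $2/t$,

$$\text{some }\zeta\in Y\text{ agrees with }\hat\xi\text{ outside }J'.\tag{12}$$

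*Step 3 (A violation that persists).* When (11) holds, $\hat\xi\notin K$. Let $a$ be the coefficient vector of the first row that $\hat\xi$ violates. This row is determined by $\xi$ and $J$. Given $\xi$, $J$ and $\ell$, each coordinate belongs to $J'$ with probability at most $t^{14}/(d-t^{10})\le2t^{14}/d$.

Suppose that the row is sparse. Then $J'$ misses its support, except with probability $2t^{15}/d\le2/t$. In that case every $\zeta$ as in (12) has $a\zeta=a\hat\xi$.

Suppose that it is an integer row. Since $|a\hat\xi-a\xi|\le t|J|\le t^{12}$, it is nearly tight at $\xi$. Take $\rho$ as in 2). By Markov's inequality, $\sum_{j\in J'}|\rho_j|<1$ except with probability $2/t$. In that case, let $\zeta$ be as in (12). By 1) and (11) we have $M\zeta=M\hat\xi$, so

$$|a(\zeta-\hat\xi)|=|\rho(\zeta-\hat\xi)|\le\sum_{j\in J'}|\rho_j|<1.$$

The left-hand side is an integer, and again $a\zeta=a\hat\xi$.

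With probability at least $1-7/t>0$, we have therefore found a point $\zeta\in Y$ that violates a row. This contradicts $Y\subseteq K$. □

## 6. Lower bounds

From now on, $w$ is an integer larger than a suitable absolute constant.

**Proposition 7.** *Let $4\le q\le w$ and $d'\ge(2w)^{750}$. Consider a $w$-simple formulation and a map $\xi\mapsto x(\xi)$, defined on $q$ blocks of $d'$ binary variables, with the following properties.*

*a) Each edge variable is identically 0, 1, $\xi_j$ or $1-\xi_j$ for some $j$, and each $\xi_j$ is used at most twice.*

*b) Every $x(\xi)$ satisfies the basic inequalities.*

*c) $x(\xi)\in X$ if and only if $\xi$ is even.*

*Then $|Z|\ge w^{2q}$.*

*Proof.* Fix $z\in Z$ and substitute $x=x(\xi)$ in the inequalities that are not basic. By b) and c), all binary solutions of the resulting system are even. By a), Proposition 6 applies with $t=2w$, so there are at most $(2w)^{-2q}2^{qd'}$ solutions. By c), each of the $2^{qd'-q}$ even vectors is a solution for some $z$. Hence $|Z|\ge2^{-q}(2w)^{2q}\ge w^{2q}$. □

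To verify b), note that a binary $x$ violates (1) only if its support in $\delta(S)$ is exactly $F$. For $|F|\le1$, this requires that $x(\delta(S))\le1$ and that $S$ contain an odd number of vertices of the wrong parity.

**Theorem 1.** *Let $w$ be sufficiently large, $4\le q\le w$ and $d\ge w^{800}$. Every $w$-simple formulation for $G_{q,d}$ has $|Z|\ge w^{2q}$.*

*Proof.* Take the map of Sect. 3 and fix two coordinates of every block at 1. This leaves $d-2\ge(2w)^{750}$ variables per block. Property a) is immediate, and c) is Proposition 2.

We have seen that (2) holds. The vertices of the wrong parity are hubs, and their number is even. A set $S$ containing an odd number of them therefore separates $v_{i-1}$ from $v_i$ for some $i$. The two fixed cells of block $i$ provide two edge-disjoint paths between these hubs, so $x(\delta(S))\ge2$. Thus b) holds, and Proposition 7 applies. □

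**Corollary 1.** *Fix $C\ge2$. Let $d$ be sufficiently large, $w=\lfloor d^{1/800}\rfloor$ and $4\le q\le w$. The least number $k$ of auxiliary variables in a $w$-simple formulation for $G_{q,d}$ is*

*a) $\Theta(q\log d)$, if they are binary;*

*b) $\Theta(q)$, if they are integers of absolute value at most $d^C$;*

*c) $\Omega(\sqrt q)$, if they are unbounded integer or continuous variables and all entries of $A$, $B$ and $b$ are integers of absolute value at most $d^C$.*

*The constants in b) and c) depend on $C$.*

*Proof.* The lower bounds in a) and b) follow from Theorem 1, as $|Z|\le2^k$ and $|Z|\le(2d^C+1)^k$ respectively. The formulation of Proposition 1 is $w$-simple and gives the upper bounds, its vertex variables being written in binary for a).

For c), assume $k\le q$ and fix $x\in X$. The system $Bz\le b-Ax$ has integer data of size $d^{O(1)}$, so its subdeterminants are at most $D=d^{O(k)}$ in absolute value. Its real solution set is the sum of a polytope in $[-D,D]^k$ and a cone generated by integer vectors in $[-D,D]^k$ (Schrijver, 1986, proof of Theorem 17.1).

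Express a mixed-integer solution using at most $k$ of these generators, and subtract the integer parts of their coefficients. This gives a mixed-integer solution with entries at most $(k+1)D$ in absolute value. Keep its integer coordinates and replace the continuous ones by a basic solution of the remaining system. By Cramer's rule, every coordinate is now a ratio of integers of size $d^{O(k)}$.

We can thus restrict $Z$ to $d^{O(k^2)}$ points without changing $X$. Theorem 1 gives $k^2=\Omega(q)$. □

Taking $q=w$ gives planar graphs on which $w$-simple formulations need $\Omega(|V|^{1/801})$ integer variables of polynomial range. For exact formulations, a bound of the same kind holds on complete graphs, whatever the required edges.

**Theorem 2.** *Let $w$ be sufficiently large, and let $G$ be a complete graph on $n\ge w^{800}$ vertices. For every $R$ meeting all vertices and every tree $T$, an exact $w$-simple formulation has $|Z|\ge w^{2w}$.*

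*Proof.* The edges of $T$ form a forest in $G$, so at least $n/3$ vertices meet at most two of them. Choose $2w$ such vertices $s_i,s_i'$ $(i=1,\dots,w)$ and one further vertex $v^*$. Let $U$ consist of the remaining vertices that are not joined by $T$ to any $s_i$ or $s_i'$. Then $|U|\ge n-6w-1$. The paths $s_ius_i'$ with $u\in U$ are edge-disjoint, and they avoid both $T$ and the star at $v^*$.

This star contains an edge set whose vertices of odd degree are those of $R$. Take one copy of each edge of this set, and both twins of every other edge of $T$. This gives a tour $x^0$ that vanishes on all the paths.

Obtain $x(\xi)$ from $x^0$ by giving both edges of $s_ius_i'$ the value $\xi_{iu}$, and fix two coordinates of every block at 1. Then $x(\xi)$ satisfies (2), and it is a tour if and only if $\xi$ is even. The vertices of the wrong parity occur in pairs $s_i,s_i'$, and any cut separating such a pair is crossed by the two fixed paths. Proposition 7 therefore applies with $q=w$ and $d'=|U|-2$. □

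## 7. Conclusions

Cocircuit inequalities and vertex variables are two ways of paying for the parity conditions of the RPP. For the planar graphs $G_{q,d}$ with $4\le q\le w=\lfloor d^{1/800}\rfloor$, we have shown that a formulation with small or sparse edge coefficients must pay in one of these ways. Either it has more than $2^w$ inequalities besides the basic ones, or its auxiliary variables carry as many bits as the vertex variables of the hubs, up to a constant factor.

The results are asymptotic, and the exponents have not been optimized. They concern formulations built on the edge variables of Ghiani and Laporte, and they do not cover dense inequalities with large edge coefficients. On complete graphs, Theorem 2 gives $\Omega(n^{1/800})$ integer variables of polynomial range; whether a linear number is necessary remains open.
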